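\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}{\noindent{\bf Proof}.\ }{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\dist}{\operatorname{dist}}

\title{A Sharp Threshold for Solving Gaussian Generalized Linear Projection Equations by Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
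Generalized linear projection equations $Ax+BP_K(x)=b$ contain the generalized absolute value equations and are NP-hard. This paper determines when first-order methods can solve them quickly if the matrices are random and unstructured. We let $K\subset\R^n$ be any closed convex cone, take the $m\times2n$ matrix $[A+B,\ A]$ to be standard Gaussian, and generate $b$ from a solution independent of this matrix. The answer is governed by one number $M(K)\in[n,3n/2]$, the minimax risk of denoising the Moreau decomposition of a vector. Fix $\delta\in(0,1)$. First, if $m\ge(1+\delta)M(K)$ and $e^{-c\sqrt n}\le\epsilon\le1/2$, then $O(\log\epsilon^{-1})$ matrix-vector products reduce the error of any fixed starting point by the factor $\epsilon$, with high probability. Second, if $n\le m\le(1-\delta)M(K)$, then for some starting point and some distribution of solutions, every randomized algorithm needs $\Omega(n)$ products to reduce the error by a certain constant factor. These two statements count only products. Third, if $m\ge(1+\delta)3n/2$, our method can be run with one projection onto $K$ per iteration. Finally, for generalized absolute value equations the threshold is $\alpha_*n$, where $\alpha_*$ is an absolute constant with $1<\alpha_*<4/3$. For $m\ge(1+\delta)\alpha_*n$ these equations can be solved exactly, with high probability, in polynomially many real arithmetic operations.
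\vskip 6pt\noindent\textbf{Key words}: generalized linear projection equations, generalized absolute value equations, matrix-vector complexity, phase transition, minimax denoising, linear convergence.
\vskip 6pt\noindent\textbf{AMS subject classification}: 90C33, 90C60, 65H10, 62C20
\end{abstract}

\section{Problem setting}

We study the cost of solving the generalized linear projection equations (GLPE)
\begin{equation}\label{glpe}
Ax+BP_K(x)=b,
\end{equation}
where $A,B\in\R^{m\times n}$, $b\in\R^m$, and $P_K$ is the projection onto a closed convex cone $K\subset\R^n$ with polar cone $K^\circ$. Moreau's decomposition $x=P_K(x)+P_{K^\circ}(x)$ turns \eqref{glpe} into
$$
\Phi\zeta(x)=b,\qquad \Phi=[A+B,\ A],\qquad \zeta(x)=(P_K(x),P_{K^\circ}(x))\in\R^{2n}.
$$
The map $\zeta$ is positively homogeneous and preserves norms, so $S=\zeta(\R^n)$ is a cone, in general not convex. The two halves of $\zeta(x)$ add up to $x$ and projections are firmly nonexpansive. Hence
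\begin{equation}\label{bilip}
\|x-x'\|/\sqrt2\le\|\zeta(x)-\zeta(x')\|\le\|x-x'\|.
\end{equation}

\begin{assumption}\label{gauss}
The entries of $\Phi$ are independent $N(0,1)$ variables and $b=\Phi\zeta(x^*)$. The solution $x^*$ and the starting point $x^0$ are chosen independently of $\Phi$.
\end{assumption}

A \emph{matrix-vector algorithm} is given $K$, $b$ and $x^0$. It may request exact products $\Phi q$ (right queries) and $\Phi^Tp$ (left queries). Its queries and its output $\hat x$ are arbitrary Borel functions of the earlier answers and of a random seed. Projections and all other computations are free. We show that the number of products required is governed by
\begin{equation}\label{M}
M(K)=\inf_\eta\ \sup_{z\in S}\ \E\|\eta(z+g)-z\|^2,\qquad g\sim N(0,I_{2n}),
\end{equation}
where $\eta$ ranges over all \emph{estimators}, that is, randomized Borel maps of $\R^{2n}$ into itself.

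\subsection{Applications}

\textbf{Generalized absolute value equations (GAVE)}. The system
\begin{equation}\label{gave}
Ax+B|x|=b
\end{equation}
includes linear complementarity problems and is NP-hard \cite{Mang07}. It reads $\Phi\zeta(x)=b$ with $K=\R^n_+$ and $\Phi=[A+B,\ A-B]$. This matrix is standard Gaussian exactly when $A$ and $B$ have independent $N(0,1/2)$ entries.

\textbf{Minimax problems with joint linear constraints}. Dai, Wang and Zhang \cite{DWZ} recast \eqref{glpe} and \eqref{gave} as convex-concave minimax problems with a joint linear constraint, and applied their proximal gradient multi-step ascent descent method (PGmsAD). Their aim was to treat equations with no special structure, including those with $m\ne n$. They observed fast convergence for the orthant, the second-order cone and the 1-norm cone. Their complexity theorem does not explain this. It concerns stationary points, and it assumes a strong concavity that these reformulations lack. Since PGmsAD works with products and projections, it is natural to ask when \emph{any} method of this kind can solve unstructured equations quickly.

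\subsection{Related works}

The theory of \eqref{gave} is surveyed in \cite{Hladik}. Methods that accept rectangular systems include alternating projections \cite{ACT}, randomized iterations \cite{XQH,CZHX} and projected gradient schemes \cite{XZZ}. The global guarantees known to us rest on structural conditions, of which $\sigma_{\min}(A)>\|B\|$ is typical. That condition fails with high probability under Assumption \ref{gauss}. In the Gaussian model, $m\ge2n$ equations determine $\zeta(x^*)$ by linear algebra. For GAVE whose solution has no zero entry, the convex relaxation $\Phi z=b$, $z\in K\times K^\circ$, has its threshold at $m=3n/2$, by Donoho and Tanner \cite{DT}.

The idea that a denoising risk predicts a recovery threshold comes from compressed sensing. Donoho, Johnstone and Montanari \cite{DJM} proposed it for approximate message passing (AMP) \cite{DMM}, and Metzler, Maleki and Baraniuk \cite{MMB} developed it for general denoisers. For convex programs it follows from \cite{ALMT,OH}. The state evolution behind AMP was proved for a fixed number of iterations with Lipschitz denoisers, separable in \cite{BM} and nonseparable in \cite{BMN}. Longer runs with separable denoisers are treated in \cite{RV,LW}. In the other direction, Celentano, Montanari and Wu \cite{CMW} and Montanari and Wu \cite{MW} proved that Bayes AMP is optimal, for coordinatewise priors, among methods with a fixed number of Lipschitz steps. Lower bounds against unrestricted matrix-vector algorithms are known for eigenvectors \cite{SER} and linear systems \cite{DEM}.

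These results do not settle our problem. The set $S$ need not be a product, and a nearly minimax estimator need not be Lipschitz. We also allow the algorithm a linear number of arbitrary adaptive steps. Moreover, the data are noiseless, so each left query reveals an exact linear equation for $\zeta(x^*)$. One such equation already identifies a solution drawn from a known finite set.

\subsection{Contribution}

All statements below are under Assumption \ref{gauss}, and the constants depend only on $\delta\in(0,1)$.
\begin{itemize}
\item For every closed convex cone and $m\ge(1+\delta)M(K)$, a subspace denoising method achieves $\|\hat x-x^*\|\le\epsilon\|x^0-x^*\|$ with high probability, using $O(\log\epsilon^{-1})$ products, for $e^{-c\sqrt n}\le\epsilon\le1/2$ (Theorem \ref{upper}). The denoiser used for a general cone is not claimed to be efficient.
\item For every closed convex cone and $n\le m\le(1-\delta)M(K)$, there are a starting point and a distribution of solutions with the following property. Every matrix-vector algorithm with $cn$ products fails to reduce the error by a certain constant factor, except with exponentially small probability (Theorem \ref{lower}).
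\item Always $n\le M(K)\le3n/2$. For $m\ge(1+\delta)3n/2$, the denoiser in our method can be replaced by an explicit one that uses a single projection onto $K$ (Proposition \ref{bounds} and Theorem \ref{upper}).
\item For GAVE, $M(K)=\alpha_*n$ with $1<\alpha_*<4/3$. Thus the hard range of overdetermined systems is nonempty, and it ends before convex relaxation begins to work. For $m\ge(1+\delta)\alpha_*n$ our method is efficient (Theorem \ref{gavethm}). The 1-norm cone also has a hard range, while the second-order cone has $M(K)=n+O(\sqrt n)$ (Theorem \ref{cones}).
\end{itemize}

One mechanism explains both sides of the threshold. Suppose that the right queries span a subspace at distance $D$ from the unknown. Then all the products together are worth about one observation of the unknown in Gaussian noise of level $D/\sqrt m$. Optimal denoising of that observation gives the distance $D\sqrt{M(K)/m}$.

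\subsection{Organization}

Section 2 collects facts on Gaussian vectors and adaptive products. Section 3 shows that $M(K)$ separates exponentially reliable denoising from exponentially unlikely denoising. Section 4 presents the method and Section 5 the lower bound. Section 6 treats the three cones of \cite{DWZ}, and Section 7 lists open questions.

\subsection{Notations}

For a subspace $\cV$, the orthogonal projections onto $\cV$ and $\cV^\perp$ are $\Pi_\cV$ and $\Pi_\cV^\perp$. The closed ball with center $z$ and radius $r$ is $\mathbf B(z,r)$. The letters $g,g',g_i$ denote standard Gaussian vectors or variables, and $N_l(\cdot\,;s^2)$ is the density of $N(0,s^2I)$ on an $l$-dimensional space. We put $x^\pm=\max\{\pm x,0\}$. Positive constants $c,C$ may change from line to line and never depend on $n$, $m$ or $K$. In proofs we may take $n$ large, since enlarging $C$ makes the probability bounds trivial for bounded $n$. An \emph{operation} is a real arithmetic operation, a comparison, a square root or the drawing of a Gaussian variable.

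\section{Preliminary}

Parts (a) and (b) of the first lemma are standard \cite{Ledoux,Versh}. Part (c) is the Cauchy--Schwarz inequality applied to the Gaussian likelihood ratio. Part (d) is the splitting device used in aggregation \cite{Nem}, and follows by computing covariances.

\begin{lemma}\label{facts}
Let $t\ge0$ and $\tau>0$.
\begin{itemize}
\item[\rm(a)] If $f$ is $1$-Lipschitz, then $\PP(f(g)>\E f(g)+t)\le e^{-t^2/2}$. If $\mathcal A$ is closed, then $\PP(g\in\mathcal A)\,\PP(\dist(g,\mathcal A)\ge t)\le e^{-t^2/4}$.
\item[\rm(b)] For a standard Gaussian $p\times q$ matrix $X$ with $p\ge q$, each of the inequalities $\|X\|\le\sqrt p+\sqrt q+t$ and $\sigma_{\min}(X)\ge\sqrt p-\sqrt q-t$ fails with probability at most $e^{-t^2/2}$.
\item[\rm(c)] For a Borel function $f$ with values in $[0,1]$,
$$\E f(y+e+\tau g)\le e^{\|e\|^2/(2\tau^2)}\,\big(\E f(y+\tau g)\big)^{1/2}.$$
\item[\rm(d)] If $y=z+g$ and $g'$ is independent of $g$, then $y_1=y+\tau g'$ and $y_2=y-g'/\tau$ are independent, with laws $N(z,(1+\tau^2)I)$ and $N(z,(1+\tau^{-2})I)$.
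\end{itemize}
\end{lemma}

We also need the minimax theorem of statistical decision theory \cite[Chapter 2]{LeCam} and the identity of Guo, Shamai and Verd\'u \cite{GSV} for the mutual information $I$.

\begin{lemma}\label{stat}
\begin{itemize}
\item[\rm(a)] Let $T\subset\R^d$ be nonempty, and let $\ell(v,z)$ be $\|v-z\|^2$ or $\mathbf 1\{\|v-z\|>r\}$. Then
$$\inf_\eta\sup_{z\in T}\E\,\ell(\eta(z+g),z)=\sup_\pi\inf_\eta\E_{z\sim\pi}\E\,\ell(\eta(z+g),z),$$
where $\pi$ ranges over the finitely supported distributions on $T$.
\item[\rm(b)] Let $\E\|Z\|^2<\infty$, let $g$ be independent of $(Z,W)$, and put $Y=\sqrt\gamma Z+g$. Then $\frac{d}{d\gamma}I(Z;Y\mid W)=\frac12\E\|Z-\E[Z\mid Y,W]\|^2$.
\end{itemize}
\end{lemma}

The next lemma is the conditioning principle used in the analysis of AMP \cite{Bolt,BM}.

\begin{lemma}\label{lazy}
Let a standard Gaussian matrix $X$ be queried adaptively, and let $\cR$ and $\cL$ be the spans of the right and left queries made so far. Given the queries and answers, $\Pi_\cL^\perp X\Pi_\cR^\perp$ is distributed as $\Pi_\cL^\perp X'\Pi_\cR^\perp$, where $X'$ is an independent copy of $X$.
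\end{lemma}
\begin{proof}
Use induction. In orthonormal bases of $\cL^\perp$ and $\cR^\perp$ determined by the past and by the new query, the new answer reveals at most one row or one column of the unexplored block. The other entries are independent of it.
\end{proof}

Both of our main results use the following query pattern. Fix $z\ne0$ and let $a_0=Xz$ be given. In round $j\ge1$ we choose a unit vector $q_j$ orthogonal to $\cR_{j-1}={\rm span}(q_1,\dots,q_{j-1})$ and obtain $Xq_j$. Let $a_j$ be the component of $Xq_j$ orthogonal to all earlier left queries. In each round $j\ge0$ we then make the left query $p_j=a_j/\|a_j\|$. We may add one \emph{free} left query, a unit vector orthogonal to all earlier left queries. Put $\cR_0=\{0\}$ and
$$
t_j=\langle z,q_j\rangle,\qquad w_j=\Pi_{\cR_j}^\perp z,\qquad D_j=\|w_j\|,\qquad \cV_j=\R z+\cR_j.
$$
Let $e_0,e_1,\dots$ be the Gram--Schmidt orthonormalization of $z,q_1,q_2,\dots$. Define, for $j\ge1$,
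\begin{equation}\label{beta}
\rho_0=D_0,\qquad\rho_j=\frac{D_j}{D_{j-1}},\qquad \beta_0=\frac1{D_0},\qquad\beta_j=-\frac{t_j}{D_jD_{j-1}},
\end{equation}
and let $\chi_j=\|a_j\|/\rho_j$ for $j\ge0$.

\begin{lemma}\label{struct}
As long as $D_j>0$ and the left queries do not span the whole space, the following hold.
\begin{itemize}
\item[\rm(a)] $w_j=D_j^2\sum_{i\le j}\beta_ie_i$. Hence $\sum_{i\le j}\beta_i^2=D_j^{-2}$ and $\Pi_{\cR_j}^\perp e_j=\beta_jw_j$.
\item[\rm(b)] Given the past, $a_j/\rho_j$ is standard Gaussian in the orthogonal complement of the earlier left queries.
\item[\rm(c)] $X^Tp_j=\chi_je_j+\Pi_{\cV_j}^\perp g_j$, and the free query of round $j$ returns $\Pi_{\cV_j}^\perp g_j'$. Each of $g_j,g_j'$ is standard Gaussian and independent of everything that precedes it.
\end{itemize}
\end{lemma}
\begin{proof}
For $i\ge1$, the component of $q_i$ orthogonal to $\cV_{i-1}$ is $q_i-t_iw_{i-1}/D_{i-1}^2$. Its squared norm is $1-t_i^2/D_{i-1}^2=\rho_i^2$, so it equals $\rho_ie_i$. For $i\le j$ we have $\langle q_i,w_j\rangle=0$ and $\langle w_{i-1},w_j\rangle=D_j^2$. This gives $\langle e_i,w_j\rangle=\beta_iD_j^2$, which also holds for $i=0$. Part (a) follows.

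Regard $z$ as a first right query. By induction, $X\cV_{j-1}$ lies in the span $\cL$ of the left queries made before round $j$. Hence $a_j=\rho_j\Pi_\cL^\perp Xe_j$, and Lemma \ref{lazy} gives (b). Moreover, $X^Tp_j$ is orthogonal to $\cV_{j-1}$ and has inner product $\chi_j$ with $e_j$. The answer to the free query is orthogonal to $\cV_j$. By Lemma \ref{lazy}, the components of these answers in $\cV_j^\perp$ are fresh Gaussian vectors. Completing them by independent Gaussian vectors in $\cV_j$ gives (c).
\end{proof}

\section{Properties of the equations and of the denoising risk}

We first check that solving an overdetermined system is the same as finding $x^*$.

\begin{lemma}\label{unique}
Under Assumption \ref{gauss} with $m>n$, almost surely $x^*$ is the only solution of \eqref{glpe}.
\end{lemma}
\begin{proof}
Condition on $x^*$ and fix an integer $N$. The set $\{x:1/N\le\|x-x^*\|\le N\}$ has an $h$-net of $O(h^{-n})$ points. If this set contains a solution and $\|\Phi\|\le N$, then some point of the net has residual at most $Nh$. By \eqref{bilip}, this has probability $O(h^{m-n})$. Let $h\to0$ and take the union over $N$.
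\end{proof}

\begin{definition}
An estimator $\eta$ is an \emph{$(r,\theta)$-denoiser} if $\PP(\|\eta(z+g)-z\|>r)\le3e^{-\theta n}$ for every $z\in S$.
\end{definition}

\begin{definition}
A point $x^0$ and a finitely supported distribution $\pi$ on $\mathbf B(x^0,R\sqrt n)$ form an \emph{$(r,\theta,R)$-hard pair} if, for $x\sim\pi$, every estimator satisfies $\PP(\|\eta(\zeta(x)+g)-\zeta(x)\|\le r)\le e^{-\theta n}$.
\end{definition}

After the rotation $(z_1,z_2)\mapsto(z_1+z_2,z_1-z_2)/\sqrt2$, the set $S$ becomes the graph of the nonexpansive map $T_K=2P_K-I$. In the rotated coordinates define
\begin{equation}\label{etaP}
\eta_P(y_1,y_2)=\Big(y_1,\ \tfrac12\big(T_K(y_1)+y_2\big)\Big).
\end{equation}

\begin{proposition}\label{bounds}
Every closed convex cone satisfies $n\le M(K)\le3n/2$. For each $\delta>0$ there is $\theta>0$, depending only on $\delta$, such that $\eta_P$ is a $(\sqrt{(1+\delta)3n/2},\theta)$-denoiser.
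\end{proposition}
\begin{proof}
At the point $(u,T_K(u))$, the error of $\eta_P$ is $\big(g_1,\frac12(T_K(u+g_1)-T_K(u)+g_2)\big)$. Since $g_1$ and $g_2$ are independent, its mean square is at most $n+(n+n)/4$. The map $\eta_P$ is $2$-Lipschitz, so Lemma \ref{facts}(a) gives the tail bound.

For the lower bound let $X\sim N(0,I_n)$ and $I(\gamma)=I(X;\sqrt\gamma\zeta(X)+g)$. Since $S$ is a cone, Lemma \ref{stat}(b) gives $I'(\gamma)\le M(K)/(2\gamma)$. Adding the two halves of the observation gives $I(\gamma)\ge\frac n2\log(1+\gamma/2)$. Let $\gamma\to\infty$.
\end{proof}

The next lemma replaces the law of large numbers, which is not available for a general cone. It turns an exponentially small chance of success into an exponentially small chance of failure, at a small cost in radius.

\begin{lemma}\label{boost}
Let $1/n\le\theta\le1$ and $r\le2\sqrt n$. Suppose that an estimator $\eta_0$ satisfies $\PP(\|\eta_0(z+g)-z\|\le r)\ge e^{-2\theta n}$ for all $z\in S$. Then there is an $(r+C_0\theta^{1/4}\sqrt n,\theta)$-denoiser, where $C_0$ is an absolute constant.
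\end{lemma}
\begin{proof}
Put $\tau=\theta^{1/8}$, $s=\sqrt{1+2\tau^2}$ and $N=\lceil e^{40\theta n/\tau^2}\rceil$. Split the observation into $y_1,y_2$ by Lemma \ref{facts}(d). With independent randomness, form the candidates
$$v_i=s\,\eta_0\big((y_1+\tau g_i)/s\big),\qquad i=1,\dots,N,$$
and output the candidate $\hat v$ nearest to $y_2$.

Fix $z\in S$ and let $p(y_1)=\PP(\|v_1-z\|\le sr\mid y_1)$, a continuous function. Since $z/s\in S$, we have $\E p(y_1)\ge e^{-2\theta n}$. So $y_1$ lies in $\mathcal A=\{p\ge e^{-3\theta n}\}$ with probability at least $e^{-3\theta n}$. By Lemma \ref{facts}(a), $\dist(y_1,\mathcal A)^2\le32\theta n$ except with probability $e^{-\theta n}$. In that case Lemma \ref{facts}(c) yields
$$p(y_1)\ge e^{-6\theta n}e^{-32\theta n/\tau^2}\ge e^{-38\theta n/\tau^2}.$$
Then, except with a further probability $e^{-\theta n}$, some candidate $v_*$ satisfies $\|v_*-z\|\le sr$.

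The vector $y_2$ is independent of the candidates. Put $u^2=2(1+\tau^{-2})(\log N+\theta n)$, so that $u\le C\theta^{1/4}\sqrt n$. Except with probability $e^{-\theta n}$, we have $\langle y_2-z,v_i-v_*\rangle\le u\|v_i-v_*\|$ for all $i$. The choice of $\hat v$ then gives
$$\|\hat v-z\|^2-\|v_*-z\|^2\le2\langle y_2-z,\hat v-v_*\rangle\le2u\big(\|\hat v-z\|+\|v_*-z\|\big).$$
Hence $\|\hat v-z\|\le sr+2u\le r+C_0\theta^{1/4}\sqrt n$.
\end{proof}

\begin{proposition}\label{dichotomy}
For each $\delta\in(0,1)$ there are $\theta>0$, $R\ge1$ and $n_0$ such that every closed convex cone $K\subset\R^n$ with $n\ge n_0$ has
\begin{itemize}
\item[\rm(i)] a $(\sqrt{(1+\delta)M(K)},\theta)$-denoiser;
\item[\rm(ii)] a $(\sqrt{(1-\delta)M(K)},\theta,R)$-hard pair.
\end{itemize}
\end{proposition}
\begin{proof}
Write $M=M(K)$. We take $\theta$ small in terms of $\delta$, and then $n$ large.

(i) Take an estimator of maximal risk at most $(1+\delta/4)M$. By Markov's inequality, its squared error is at most $(1+\delta/2)M$ with probability at least $\delta/6$. Apply Lemma \ref{boost} and use $n\le M\le3n/2$.

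(ii) Put $r=\sqrt{(1-\delta)M}$, $\tau=\theta^{1/8}$ and $R=9/\tau$, and suppose that no hard pair exists. Let $\bar z\in\mathbb Z^{2n}$. By \eqref{bilip}, the set $T_{\bar z}=S\cap\mathbf B(\bar z,3\sqrt n/\tau)$ is the image under $\zeta$ of a set of diameter at most $R\sqrt n$. So each finitely supported distribution on $T_{\bar z}$ admits an estimator whose error is at most $r$ with probability above $e^{-\theta n}$. By Lemma \ref{stat}(a), a single estimator $\eta_{\bar z}$ has error at most $r$ with probability at least $0.9e^{-\theta n}$ at every point of $T_{\bar z}$.

Now let $z\in S$ be arbitrary. Split the observation into $y_1,y_2$, put $s=\sqrt{1+\tau^2}$, round $y_2/s$ to $\bar z\in\mathbb Z^{2n}$, and output $s\eta_{\bar z}(y_1/s)$. Since $y_2/s\sim N(z/s,\tau^{-2}I)$, we have $z/s\in T_{\bar z}$ with probability at least $1/2$. By independence, the error is at most $sr$ with probability at least $0.45e^{-\theta n}\ge e^{-2\theta n}$. Lemma \ref{boost} gives an $(r+C\theta^{1/4}\sqrt n,\theta)$-denoiser.

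Project the output of this denoiser onto $\mathbf B(y,3\sqrt n)$, where $y=z+g$ is the observation. The error does not increase when $\|g\|\le3\sqrt n$, and it never exceeds $\|g\|+3\sqrt n$. The maximal risk is therefore at most $(r+C\theta^{1/4}\sqrt n)^2+Cne^{-\theta n/2}$. This is less than $M$, contradicting \eqref{M}.
\end{proof}

\section{A subspace denoising method}

The method builds a Gaussian observation of the solution from Lemma \ref{struct}, denoises it, and adds the result to its search space. In AMP, a correction based on the divergence of the denoiser serves the same purpose. Here the required coefficients are estimated afresh in each iteration from a few unused equations. As a result, estimation errors do not accumulate and the denoiser needs no regularity.

\begin{algorithm}\label{alg}\rm
Input $x^0$, an estimator $\eta$, $\tau\in(0,1)$ and an integer $k$.

Set $z^0=\zeta(x^0)$. Divide the rows of $(\Phi,\ b-\Phi z^0)$ into test blocks $(\Phi_j,b_j)$, $j=0,\dots,k$, of $m'=\lfloor\tau^2m/(k+1)\rfloor$ rows each, and a main block $(\Psi,b_\Psi)$ with the other $m_0$ rows.

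{\bf For} $j=0,1,\dots,k$, with $Q_j=[q_1,\dots,q_j]$, {\bf do}
\begin{enumerate}
\item Compute $\hat t={\rm argmin}_t\|b_j-\Phi_jQ_jt\|$ and $\hat D_j=\|b_j-\Phi_jQ_j\hat t\|/\sqrt{m'}$. If $j=k$ or $\hat D_j=0$, return the sum $\hat x$ of the two halves of $z^0+Q_j\hat t$.
\item Orthonormalize $\Psi q_j$ (or $b_\Psi$ if $j=0$) against $p_0,\dots,p_{j-1}$ to get $p_j$. Compute $h_j=\Psi^Tp_j$.
\item For $i<j$ set $\hat D_i=(\hat D_j^2+\hat t_{i+1}^2+\dots+\hat t_j^2)^{1/2}$. Compute $\hat\beta_0,\dots,\hat\beta_j$ from $\hat t$ and $\hat D$ by \eqref{beta}, and set
$$y=z^0+Q_j\hat t+\frac{\hat D_j^2}{\sqrt{m_0}}\sum_{i\le j}\hat\beta_ih_i,\qquad\sigma=\frac{\hat D_j}{\sqrt{(1-\tau^2)m_0}}.$$
\item Draw $g'$ and set $v=\sigma\eta(y/\sigma+\tau g')-z^0$. Choose a unit vector $q_{j+1}$ orthogonal to $q_1,\dots,q_j$ such that $v\in{\rm span}(q_1,\dots,q_{j+1})$. Compute $\Phi q_{j+1}$.
\end{enumerate}
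\end{algorithm}

The algorithm uses at most $2k+1$ products and $k$ calls of $\eta$. For $m=O(n)$ it uses $O(nk^2)$ further operations.

\begin{proposition}\label{conv}
For $\delta,\theta\in(0,1)$ there are $c,C>0$ with the following property. Let Assumption \ref{gauss} hold, let $\eta$ be an $(r,\theta)$-denoiser, and let $n\le m\le3n$, $m\ge(1+\delta)r^2$ and $e^{-c\sqrt n}\le\epsilon\le1/2$. Then Algorithm \ref{alg}, with $\tau^2=\delta/16$ and $k=\lceil(6/\delta)\log(3/\epsilon)\rceil$, satisfies
\begin{equation}\label{goal}
\PP\big(\|\hat x-x^*\|\le\epsilon\|x^0-x^*\|\big)\ge1-C\exp\big(-cn/\log\epsilon^{-1}\big).
\end{equation}
\end{proposition}
\begin{proof}
Condition on $x^*,x^0$ and put $z^*=\zeta(x^*)$ and $z=z^*-z^0$. We use the notation of Lemma \ref{struct} with $X=\Psi$. If $D_j=0$ for some $j$, the algorithm returns $x^*$ almost surely. So we consider an iteration $j$ with $D:=D_j>0$. Let $\varpi\le\delta/16$ be a small constant, fixed below. A small $c$ makes $k/\sqrt n$ as small as we wish in terms of $\varpi$, $\delta$ and $\theta$.

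\emph{The test block.} The block $\Phi_j$ is independent of $Q_j$ and of $G=[g_0,\dots,g_j]$. We have $b_j=Wt+D\xi$, where $t=(t_1,\dots,t_j)$, and $W=\Phi_jQ_j$ and $\xi$ are independent and standard Gaussian. Hence
$$\|\hat t-t\|\le D\,\|\Pi_{{\rm range}\,W}\xi\|/\sigma_{\min}(W).$$
Also $\sqrt{m'}\hat D_j/D$ is a chi variable with $m'-j$ degrees of freedom, independent of $(G,D)$. Since $k/m'$ is small, Lemma \ref{facts} shows that, except with probability $Ce^{-cn/k}$,
\begin{equation}\label{good1}
\|\hat t-t\|\le\varpi D,\qquad|\hat D_j-D|\le\varpi D.
\end{equation}

\emph{The main block.} By Lemma \ref{struct}, $G$ is standard Gaussian and $\chi_i$ is a chi variable with $m_0-i$ degrees of freedom. The sum $\sum_{i\le j}\|\Pi_{\cV_i}g_i\|^2$ is chi-square with at most $(k+1)^2$ degrees of freedom. So, except with probability $Ce^{-cn}$,
\begin{equation}\label{good2}
\max_{i\le j}\Big|\frac{\chi_i}{\sqrt{m_0}}-1\Big|\le\varpi,\qquad\|G\|\le3\sqrt n,\qquad\sum_{i\le j}\|\Pi_{\cV_i}g_i\|^2\le\varpi^2n.
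\end{equation}

\emph{The observation.} Assume \eqref{good1} and \eqref{good2}. The constants in this paragraph are absolute. The triangle inequality gives $|\hat D_i-D_i|\le2\varpi D\le2\varpi D_i$ for $i\le j$. Since $\|\beta\|=1/D$, formula \eqref{beta} gives
$$\|\hat\beta-\beta\|\le C\|\hat t-t\|/D^2+C\varpi\|\beta\|\le C\varpi/D.$$
Thus $u=D\beta$ is a unit vector, and $\hat u=\hat D_j^2\hat\beta/D$ satisfies $\|\hat u-u\|\le C\varpi$. By Lemma \ref{struct},
$$
y-z^*=Q_j(\hat t-t)+D\sum_{i\le j}\Big(\frac{\chi_i\hat u_i}{\sqrt{m_0}}-u_i\Big)e_i+\frac D{\sqrt{m_0}}\Big(G\hat u-\sum_{i\le j}\hat u_i\Pi_{\cV_i}g_i\Big).
$$
This differs from $DGu/\sqrt{m_0}$ by at most $C\varpi D$. Fix a $\varpi$-net $\mathcal N$ of the unit sphere of $\R^{j+1}$ with at most $(3/\varpi)^{k+1}$ points. For some $\bar u\in\mathcal N$ we obtain
\begin{equation}\label{obs}
y/\sigma=z^*/\sigma+\sqrt{1-\tau^2}\,G\bar u+e,\qquad\|e\|\le C_1\varpi\sqrt n.
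\end{equation}
We choose $\varpi$ so small that $C_1^2\varpi^2/(2\tau^2)\le\theta/4$.

\emph{Denoising.} For fixed $\bar u\in\mathcal N$ and $s>0$, put
$$F(G,\bar u,s)=\PP\Big(\big\|\eta\big(z^*/s+\sqrt{1-\tau^2}\,G\bar u+\tau g'\big)-z^*/s\big\|>r\ \Big|\ G\Big).$$
The total noise here is standard Gaussian and $z^*/s\in S$, so $\E F(G,\bar u,s)\le3e^{-\theta n}$. By \eqref{obs} and Lemma \ref{facts}(c), the conditional probability that Step 4 gives $\|v-z\|>\sigma r$ is at most
$$e^{\theta n/4}\sum_{\bar u\in\mathcal N}F(G,\bar u,\sigma)^{1/2}.$$
If $D\ge\epsilon\|z\|/3$ and \eqref{good1} holds, then $\log\sigma$ lies in a fixed interval of length at most $1+\log(3/\epsilon)$. By Stirling's formula, the logarithm of a chi variable with $l$ degrees of freedom has density at most $\sqrt l$. So, given $(G,D)$, the density of $\log\sigma$ is at most $\sqrt{m'}$. Integrating over the interval, we see that \eqref{good1}, \eqref{good2}, $D\ge\epsilon\|z\|/3$ and $\|v-z\|>\sigma r$ occur together with probability at most
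$$e^{\theta n/4}\,(3/\varpi)^{k+1}\sqrt{m'}\,\big(1+\log(3/\epsilon)\big)\sqrt3\,e^{-\theta n/2}\le Ce^{-cn}.$$

\emph{Contraction.} When $\|v-z\|\le\sigma r$, the bound $m_0\ge(1-\tau^2)m$ gives
$$D_{j+1}\le\sigma r\le\frac{1+\delta/16}{(1-\delta/16)\sqrt{1+\delta}}\,D_j\le e^{-\delta/6}D_j.$$
The sequence $D_j$ never increases. Take the union of the exceptional events over all iterations. Since $k\le n/k$, its probability is at most $Ce^{-cn/k}$. Outside it, $D_k\le\epsilon\|z\|/3$ and $\|Q_k\hat t-z\|\le2D_k$. Therefore $\|\hat x-x^*\|\le2\sqrt2D_k\le\epsilon\|x^0-x^*\|$.
\end{proof}

\begin{theorem}\label{upper}
For each $\delta\in(0,1)$ there are $c,C>0$ such that the following hold under Assumption \ref{gauss}, for every closed convex cone $K\subset\R^n$ and $e^{-c\sqrt n}\le\epsilon\le1/2$.
\begin{itemize}
\item[\rm(i)] If $m\ge(1+\delta)M(K)$, then Algorithm \ref{alg}, with a suitable estimator depending only on $K$ and $\delta$, achieves \eqref{goal} with at most $C\log\epsilon^{-1}$ products.
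\item[\rm(ii)] If $m\ge(1+\delta)3n/2$, one can take the estimator \eqref{etaP}. The other work is then $O(\log\epsilon^{-1})$ projections onto $K$ and $O(n\log^2\epsilon^{-1})$ operations.
\end{itemize}
When $m>3n$, only $3n$ of the equations are used.
\end{theorem}
\begin{proof}
Apply Proposition \ref{dichotomy}(i) or Proposition \ref{bounds} with $\delta/3$. Since $(1+\delta/3)(1+\delta/2)\le1+\delta$, Proposition \ref{conv} applies with $\delta/2$.
\end{proof}

\section{A lower bound for all matrix-vector algorithms}

Until Theorem \ref{lower} we work under the following assumption, and constants may depend on $\delta$, $\theta$ and $R$.

\begin{assumption}\label{hard}
The pair $(x^0,\pi)$ is $(r,\theta,R)$-hard with $R\ge1$. Moreover $n\le m\le2n$ and $r^2\ge(1+\delta)m$, where $\delta\in(0,1)$.
\end{assumption}

Let $\bar x\sim\pi$ and $\bar z=\zeta(\bar x)-\zeta(x^0)$, so that $\|\bar z\|\le R\sqrt n$. Put $r_1=\sqrt{(1+\delta/2)m}$. Then $r_1\ge\sqrt n$ and $r-r_1\ge\delta\sqrt n/6$.

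A deterministic algorithm is in \emph{normal form} if it receives a vector $b$ and then follows the rounds described before Lemma \ref{struct}, with $a_0=b$ and one free query in every round. For $j\ge1$ define the event
$$E_j=\{\dist(\bar z,\cR_{j-1})>r_1\ge\dist(\bar z,\cR_j)\}.$$
It is determined by $\bar z$ and rounds $0,\dots,j-1$, because these rounds determine $q_j$. We first bound its probability when $b$ is noisy.

\begin{proposition}\label{noisy}
Let Assumption \ref{hard} hold. There is $c_1>0$ with the following property. Let $\kappa\in(0,1)$ and $\nu=\sqrt{\kappa n}$, and let $\PP_1$ be the model $b=\Phi\bar z+\nu g$, with $\Phi,\bar z,g$ independent. Then there is $c(\kappa)>0$ such that, for all large $n$, every algorithm in normal form satisfies $\PP_1(E_j)\le e^{-c_1n}$ for $1\le j\le c(\kappa)n$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{struct} to the matrix $[\Phi,\ g]$, the vector $(\bar z,\nu)$ and the right queries $(q_i,0)$. Then $D_i^2=\dist(\bar z,\cR_i)^2+\nu^2\le4R^2n$.

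The part of $\Phi q_i$ in the span of the earlier left queries is known from earlier answers. So is the part of a left answer in $\cR_i$. We call the remaining parts \emph{innovations}. Any sequence of innovations defines a run of the algorithm. Given $\bar z$ and the past, the three innovations of round $i$ are as follows.
\begin{itemize}
\item The vector $a_i$ is $N(0,\rho_i^2I)$ in a space of dimension at most $m$.
\item The innovation of $\Phi^Tp_i$ is Gaussian in $\cR_i^\perp$ with mean $\mu_i\Pi_{\cR_i}^\perp\bar z$, where $\mu_i=\chi_i\beta_i$.
\item The innovation of the free query is Gaussian in $\cR_i^\perp$ with mean zero.
\end{itemize}
The last two have covariance $I-ww^T/D_i^2$, where $w=\Pi_{\cR_i}^\perp\bar z$. Its eigenvalues are $1$, except for one that equals $\nu^2/D_i^2$. So their densities are at most $D_i/\nu\le2R/\sqrt\kappa$ times the densities with the same means and identity covariance. Let $\PP_2$ be the process with identity covariances. On rounds $0,\dots,j-1$ we have
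\begin{equation}\label{dom}
\PP_1\le(2R/\sqrt\kappa)^{2j}\,\PP_2 .
\end{equation}

Let $\mathcal B$ be the event that $\chi_i\le r_1$ for all $i<j$. Then $\PP_1(\mathcal B^c)\le je^{-cn}$. On $E_j\cap\mathcal B$, Lemma \ref{struct}(a) shows that $\mu=(\mu_i)_{i<j}$ satisfies
$$\|\mu\|\le r_1/D_{j-1}\le1 .$$
On the same event $\sqrt n\le D_{j-1}\le\dots\le D_0\le2R\sqrt n$. Hence $\ell=(\log(\rho_0/\sqrt n),\log\rho_1,\dots,\log\rho_{j-1})$ satisfies $\|\ell\|\le2\log(2R)$. For $\varpi\le1/10$, take a $\varpi$-net of the product of these two balls with at most $(C/\varpi)^{2j}$ points.

Fix a point $(\bar\mu,\bar\ell)$ of the net. Let $\QQ$ be the process $\PP_2$ with $(\mu,\ell)$ replaced by these constants. Under $\QQ$, the vector $\bar z$ enters only through the observations $\bar\mu_i\bar z+g_i$. Since $\|\bar\mu\|\le1$, they can be generated from one observation $y=\bar z+g'$: add to $(\bar\mu_iy)_i$ independent Gaussian noise of covariance $(I-\bar\mu\bar\mu^T)\otimes I$. So the subspace $\cR_j$ can be generated from $y$. Choose a uniformly random point of a $(\delta\sqrt n/6)$-net of $\cR_j\cap\mathbf B(0,R\sqrt n)$ with at most $C^j$ points. This is an estimator, and on $E_j$ it is within $r$ of $\bar z$ with probability at least $C^{-j}$. Hardness gives
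$$\QQ(E_j)\le C^je^{-\theta n}.$$

Given $\bar z$, each coordinate of $(\mu,\ell)$ is determined before the innovation that it governs is drawn. Let $\PP_2'$ use the true coordinates as long as their accumulated squared distance from $(\bar\mu,\bar\ell)$, including the current one, is at most $\varpi^2$. From then on it uses the coordinates of $(\bar\mu,\bar\ell)$. It agrees with $\PP_2$ on the event $\|(\mu,\ell)-(\bar\mu,\bar\ell)\|\le\varpi$. Under $\QQ$, the conditional second moments of the nontrivial factors of $d\PP_2'/d\QQ$ are at most
$$e^{R^2n(\mu_i-\bar\mu_i)^2}\qquad\text{and}\qquad\big(1-(e^{2(\ell_i-\bar\ell_i)}-1)^2\big)^{-m/2}\le e^{Cn(\ell_i-\bar\ell_i)^2}.$$
The squared likelihood ratio divided by the product of these bounds is a supermartingale. Hence $\E_\QQ(d\PP_2'/d\QQ)^2\le e^{C\varpi^2n}$. Choose $\varpi$ with $C\varpi^2\le\theta/2$. The Cauchy--Schwarz inequality gives $\PP_2'(E_j)\le C^je^{-\theta n/4}$. Summing over the net and using \eqref{dom}, we get
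$$\PP_1(E_j)\le je^{-cn}+(C/\kappa)^je^{-\theta n/4}.$$
Here $c$ and $C$ do not depend on $\kappa$, so the assertion follows.
\end{proof}

To remove the noise we perturb the solution instead. We must show that exact equations for the perturbed solution reveal little more than noisy equations for $\bar x$. The proof adapts Kaufman's energy method for projections of measures \cite{Kauf} to adaptively chosen projections. It uses auxiliary measurements that the algorithm never sees.

\begin{proposition}\label{exact}
Let Assumption \ref{hard} hold. There are $\kappa\in(0,1/2]$ and $c,C>0$ with the following property. Let $x^*=\bar x+\kappa\xi$, where $\xi$ is uniform on $\mathbf B(0,\sqrt n)$ and independent of $\bar x$. Under Assumption \ref{gauss}, every matrix-vector algorithm with at most $cn$ products satisfies $\PP(\|\hat x-x^*\|<\sqrt n/2)\le Ce^{-cn}$.
\end{proposition}
\begin{proof}
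\emph{Step 1: reductions.} Fix the random seed. Put $z=\zeta(x^*)-\zeta(x^0)$, so that $\|z-\bar z\|\le\kappa\sqrt n$. At the cost of one product, we may assume that the algorithm receives $b=\Phi z$. We may also assume that each of its steps makes one right and one left query.

By the theorems of Lusin and Tietze, its finitely many Borel maps can be replaced by continuous maps that give the same run except with probability $e^{-n}$. The output is then continuous in $(\Phi,b)$. Let $\PP_0$ be the model $b=\Phi z+\nu_0g$. By Fatou's lemma, it suffices to bound the success probability under $\PP_0$ uniformly for all sufficiently small $\nu_0\in(0,\kappa]$.

Put the algorithm in normal form, with a last right query $q_k$ such that $\zeta(\hat x)-\zeta(x^0)\in\cR_k$. Here $k\le cn+2$. Success implies $\dist(\bar z,\cR_k)\le\|\hat x-\bar x\|<\sqrt n\le r_1$. Then either $\|\bar z\|\le r_1$, or some $E_j$ with $j\le k$ occurs. The first event has probability at most $e^{-\theta n}$, by hardness applied to a constant estimator. It remains to bound $\PP_0(E_j)$ for a fixed $j$. Let $\cR=\cR_{j-1}$, and let $\cL$ be the span of the $l=2j$ left queries in rounds $0,\dots,j-1$.

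\emph{Step 2: two densities.} Take as reference the measure under which $b$ has Lebesgue measure and $\Phi$ is an independent Gaussian matrix. In a model $b=\Phi v+\sigma g$, the pair $(b,\Phi)$ has density $N_m(b-\Phi v;\sigma^2)$. Integrate out the unexplored block by Lemma \ref{lazy}. The transcript of these rounds then has density $N_l(\Pi_\cL(b-\Phi v);\sigma^2)\,J(v,\sigma)$, where
$$J(v,\sigma)=N_{m-l}\big(\Pi_\cL^\perp(b-\Phi\Pi_\cR v);\ \dist(v,\cR)^2+\sigma^2\big).$$

Let $s=\lceil c_2n\rceil$ for a small constant $c_2$ chosen below, and assume $16k\le s\le n/4$. Adjoin an independent standard Gaussian matrix $\Gamma\in\R^{s\times2n}$ and a vector $\omega$, both hidden from the algorithm. Under $\PP_0$ let $\omega=\Gamma z+u_0$, where $u_0$ is uniform on $\mathbf B(0,\nu_0)$ with density $U$. Under $\PP_1$ let $\omega=\Gamma\bar z+\nu g'$, where $\nu^2=\kappa n$. Let $\E'$ average over a copy $z'$ of $z$ that is independent of everything else given $\bar x$. Given $\bar x$, the densities of the transcript together with $(\Gamma,\omega)$ are
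\begin{align*}
f_0&=\E'\big[U(\omega-\Gamma z')\,N_l(\Pi_\cL(b-\Phi z');\nu_0^2)\,J(z',\nu_0)\big],\\
f_1&=N_s(\omega-\Gamma\bar z;\nu^2)\,N_l(\Pi_\cL(b-\Phi\bar z);\nu^2)\,J(\bar z,\nu).
\end{align*}
Let $F$ be the expression for $f_0$ with the factor $J$ omitted.

\emph{Step 3: a bound for $F$ that does not depend on $\nu_0$.} Under $\PP_0$, with $w=z-z'$,
$$F=\E'\big[U(\Gamma w+u_0)\,N_l(\Pi_\cL(\Phi w+\nu_0g);\nu_0^2)\big].$$
The space $\cV=\R z+\cR$ has dimension at most $s/16$ and is independent of $\Gamma$. By Lemma \ref{facts}(b), the event
$$H=\{\|\Gamma\|\le5\sqrt n,\ \ \|\Gamma v\|\ge\sqrt s\,\|v\|/2\ \text{ for all }v\in\cV\}$$
fails with probability at most $2e^{-s/32}$. By \eqref{bilip} and comparison of volumes,
\begin{equation}\label{frost}
\PP\big(\|w\|\le t\kappa\sqrt{n/2}\big)\le t^n\qquad(t>0).
\end{equation}
So pairs with $\|w\|<8\nu_0$ contribute $O(\nu_0^{n-s-l})$ to $\E F$, which tends to zero with $\nu_0$.

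Consider a pair with $\|w\|\ge8\nu_0$. Its integrand vanishes unless $\|\Gamma w\|\le2\nu_0$. In that case, on $H$, the distance $d=\dist(w,\cV)$ satisfies
$$2\nu_0\ge\tfrac12\sqrt s\,(\|w\|-d)-5\sqrt n\,d.$$
Thus $d\ge\lambda\|w\|$, where $\lambda=\sqrt{s/n}/24$. On $H$ the integrand is therefore at most the product of
$$U(\Gamma w+u_0)\qquad\text{and}\qquad N_l(\Pi_\cL(\Phi w+\nu_0g);\nu_0^2)\,\mathbf 1\{d\ge\lambda\|w\|\}.$$
Given $(z,z')$ these two factors are independent. The first has mean at most $\|w\|^{-s}$, since this bounds the density of $\Gamma w$.

For the second, condition on $g$ and treat $z$ as an initial right query. The density $N_l$ is a product of $l$ one-dimensional densities, one for each left query $p$. When $p$ is submitted, Lemma \ref{lazy} shows that $\langle p,\Phi w\rangle$ is conditionally Gaussian. Its standard deviation is the distance from $w$ to the span of $z$ and the right queries made so far, which is at least $d$. Insert at each left query the indicator that this distance is at least $\lambda\|w\|$, and take conditional expectations successively. The second factor has mean at most $(\lambda\|w\|)^{-l}$.

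Since $s+l\le n/2$, inequality \eqref{frost} gives $\E\|w\|^{-s-l}\le2(\kappa\sqrt{n/2})^{-s-l}$. For small $\nu_0$, Markov's inequality now shows that
\begin{equation}\label{Fbound}
F\le3e^s\lambda^{-l}\big(\kappa\sqrt{n/2}\big)^{-s-l}
\end{equation}
except with $\PP_0$-probability $3e^{-s/32}$.

\emph{Step 4: comparison.} Let $\mathcal G$ be the event that \eqref{Fbound} holds and
$$\|\Phi\Pi_\cR\|\le5\sqrt n,\quad\|b\|\le15Rn,\quad\|\Pi_\cL(b-\Phi\bar z)\|\le10\kappa n,\quad\|\omega-\Gamma\bar z\|\le10\kappa n.$$
It is determined by $\bar x$, the transcript and $(\Gamma,\omega)$. Under $\PP_0$, the four displayed inequalities hold whenever $\|\Phi\|,\|\Gamma\|,\|g\|\le5\sqrt n$. Hence $\PP_0(\mathcal G^c)\le Ce^{-s/32}$.

On $\mathcal G\cap E_j$ we have $\sqrt n\le\dist(\bar z,\cR)\le R\sqrt n$. For $\|z'-\bar z\|\le\kappa\sqrt n$, the variances in $J(z',\nu_0)$ and $J(\bar z,\nu)$ therefore lie in $[n/4,Cn]$ and differ by at most $C\kappa n$. The arguments of these two densities have norms at most $Cn$ and differ by at most $5\kappa n$. So $J(z',\nu_0)\le e^{C\kappa n}J(\bar z,\nu)$. Also
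$$f_1\ge(2\pi\kappa n)^{-(s+l)/2}e^{-100\kappa n}J(\bar z,\nu).$$
With \eqref{Fbound} and $l\le s$, we obtain on $\mathcal G\cap E_j$
$$f_0\le e^{C_2\kappa n}\Big(\frac{C_2n}{\kappa s}\Big)^sf_1,$$
where $C_2$ depends only on $R$. Choose $\kappa\le1/2$ with $C_2\kappa\le c_1/4$. Then choose $c_2$ so small that the second factor is at most $e^{c_1n/4}$. Finally choose $c$ so that $k\le\min\{s/16,c(\kappa)n\}$. Proposition \ref{noisy} gives
$$\PP_0(E_j)\le Ce^{-s/32}+e^{c_1n/2}\,\PP_1(E_j)\le Ce^{-s/32}+e^{-c_1n/2}.$$
Summing over $j\le k$ proves the assertion.
\end{proof}

\begin{theorem}\label{lower}
For each $\delta\in(0,1)$ there are $c,C>0$ with the following property. Let $K\subset\R^n$ be a closed convex cone and $n\le m\le(1-\delta)M(K)$. There are a point $x^0$ and a distribution of $x^*$ on $\mathbf B(x^0,C\sqrt n)$ such that, under Assumption \ref{gauss}, every matrix-vector algorithm with at most $cn$ products satisfies
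$$\|\hat x-x^*\|\ge\frac{\sqrt n}2\ge\frac{\|x^0-x^*\|}{2C}$$
with probability at least $1-Ce^{-cn}$.
\end{theorem}
\begin{proof}
Proposition \ref{dichotomy}(ii) gives a hard pair with $r^2=(1-\delta/2)M(K)\ge(1+\delta/2)m$. Apply Proposition \ref{exact}.
\end{proof}

For $m>n$ the order $n$ in Theorem \ref{lower} is exact, because $m$ left queries reveal $\Phi$ and the solution is unique by Lemma \ref{unique}.

\section{Applications}

We now examine the three cones tested in \cite{DWZ}.

\subsection{Generalized Absolute Value Equations}

Define $\alpha_*=M(\R_+)$. It is the minimax risk of locating a point on two perpendicular half-lines in the plane from one observation with standard Gaussian noise. A straight line has risk $1$, and we show that the corner raises it. The interpolation in the proof is of the kind used for entropic Kneser--Poulsen inequalities \cite{AL}.

\begin{proposition}\label{alpha}
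$1<\alpha_*<4/3$.
\end{proposition}
\begin{proof}
After a reflection, the set consists of the points $(t,0)$ and $(0,t)$ with $t\ge0$. Let $\eta_2$ keep the larger coordinate of the observation and set the other to zero. Its loss at $(t,0)$ is
$$g_1^2\,\mathbf 1\{g_2-g_1\le t\}+(t^2+g_2^2)\,\mathbf 1\{g_2-g_1>t\}.$$
The map $(g_1,g_2)\mapsto(-g_2,-g_1)$ preserves $g_2-g_1$. Hence the risk is $1+2u^2\PP(g_1>u)$ with $u=t/\sqrt2$. The function $u^2\PP(g_1>u)$ is log-concave on $(0,\infty)$. Its maximum, attained near $u=1.19$, is $0.1657\ldots<1/6$. This proves the upper bound.

Let $X\sim N(0,1)$, and let $I(a,b)$ be the mutual information between $X$ and
$$Y=\big(\sqrt aX+g_0,\ \sqrt b\,\zeta(X)+g\big)\in\R^3.$$
Since $\zeta(X)=(X^+,-X^-)$ and $X^+X^-=0$, Lemma \ref{stat}(b) gives
$$\partial_aI-\partial_bI=\E\big[\E[X^+\mid Y]\,\E[X^-\mid Y]\big].$$
Suppose $a+b=\gamma\ge1$. The mean of $Y$ given $X$ has norm $\sqrt\gamma|X|$, so $\PP(\|Y\|\le1)\ge c\gamma^{-1/2}$. When $\|Y\|\le1$, the posterior density of $\sqrt\gamma X$ is proportional to a function between $e^{-u^2-|u|}$ and $e^{-u^2/2+|u|}$. Then $\E[X^\pm\mid Y]\ge c\gamma^{-1/2}$. Thus $\partial_aI-\partial_bI\ge c\gamma^{-3/2}$. Integration along $a+b=\gamma$ yields
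$$I(0,\gamma)\le\tfrac12\log(1+\gamma)-c\gamma^{-1/2}.$$
So $\psi(\gamma)=I(0,\gamma)-\frac12\log\gamma$ is negative for large $\gamma$.

On the other hand, let $\zeta(\hat X)$ be a point of $S$ nearest to $\zeta(X)+g/\sqrt\gamma$. By \eqref{bilip}, $\gamma(\hat X-X)^2\le8\|g\|^2$. For $X\ne0$ and large $\gamma$, this quantity equals $g_1^2$ or $g_2^2$, according to the sign of $X$. Dominated convergence gives $\gamma\E(\hat X-X)^2\to1$. The Gaussian rate-distortion bound $I(0,\gamma)\ge-\frac12\log\E(\hat X-X)^2$ shows that $\liminf_{\gamma\to\infty}\psi(\gamma)\ge0$.

Hence $\psi'(\gamma)>0$ for some $\gamma$. By Lemma \ref{stat}(b), $2\gamma\psi'(\gamma)\le\alpha_*-1$.
\end{proof}

\begin{proposition}\label{orthant}
$M(\R^n_+)=\alpha_*n$. For $K=\R^n_+$, the denoiser in Proposition \ref{dichotomy} can be chosen to cost $O(n)$ operations. The hard pair can be chosen with $x^0=0$ and $\pi=\pi_1^{\otimes n}$, where $\pi_1$ is a finitely supported distribution depending only on $\delta$.
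\end{proposition}
\begin{proof}
Coordinatewise estimators give $M(\R^n_+)\le\alpha_*n$. Product distributions and Lemma \ref{stat}(a) give the reverse inequality.

Choose $\pi_1$, supported in some interval $[-R,R]$, with Bayes risk at least $(1-\delta/2)\alpha_*$. We may assume that each of the $n$ planar components of an estimator lies in $\mathbf B(0,R)$. Given the observation and the seed, the $n$ losses are independent and bounded. Their conditional means are at least the posterior variances. These variances are themselves independent and bounded, with mean at least $(1-\delta/2)\alpha_*$. Two applications of Hoeffding's inequality show that the pair is hard.

For the denoiser, fix $h>0$ and take a deterministic planar estimator $\eta_1$ of maximal risk at most $\alpha_*+h$. Project $\eta_1(y)$ onto $\mathbf B(y,T)$. This adds at most $4\E[\|g\|^2;\|g\|>T]$ to the risk, which is at most $h$ for large $T$. Put
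$$\eta=\varphi\eta_1+(1-\varphi)\eta_2,\qquad\varphi(y)=\min\{1,(2-\|y\|_\infty/N)^+\},$$
with $\eta_2$ as in the preceding proof. The loss is convex, $\varphi$ is $1/N$-Lipschitz, and the risk of $\eta_2$ tends to $1$ at infinity. Moreover both $\eta_1$ and $\eta_2$ have error at most $T+2\|g\|$. So for large $N$ the maximal risk of $\eta$ is at most $\alpha_*+3h$.

Finally replace $\eta_1(y)-y$ on $[-2N,2N]^2$ by its averages over the cells of a fine grid. This is a small change in $L^2$, and Gaussian densities are uniformly bounded, so the maximal risk stays below $\alpha_*+4h$. The resulting map costs $O(1)$ operations, and its error is at most $T+2\|g\|$. Apply it coordinatewise and use Bernstein's inequality.
\end{proof}

\begin{theorem}\label{gavethm}
Let $\delta\in(0,1)$ and $n\ge2$. Let $A,B$ have independent $N(0,1/2)$ entries, and let $b=Ax^*+B|x^*|$ with $x^*$ independent of $(A,B)$. The constants below depend only on $\delta$.
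\begin{itemize}
\item[\rm(i)] Let $m\ge(1+\delta)\alpha_*n$. For $e^{-c\sqrt n}\le\epsilon\le1/2$, the bound \eqref{goal} is achieved with $O(\log\epsilon^{-1})$ products and $O(n\log^2\epsilon^{-1})$ further operations. Moreover, $x^*$ can be computed exactly from $(A,B,b)$ in $O(n^4)$ operations, with probability at least $1-Ce^{-cn/\log n}$.
\item[\rm(ii)] Let $(1+\delta)n\le m\le(1-\delta)\alpha_*n$. There is a distribution of $x^*$ for which every matrix-vector algorithm with at most $cn$ products satisfies $\|A\hat x+B|\hat x|-b\|\ge c\|b\|$ with probability at least $1-Ce^{-cn}$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The first statement follows from Propositions \ref{conv} and \ref{orthant}. For the second, if $m\ge2n$, solve $2n$ of the linear equations $\Phi z=b$. If $b=0$, return $0$. Otherwise run the method with $x^0=0$ and $\epsilon=1/(10n^2)$. On success,
$$\|\hat x-x^*\|_\infty\le E:=\|x^*\|_\infty/(10n).$$
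Sort the numbers $0,|\hat x_1|,\dots,|\hat x_n|$. The largest gap between neighbors is at least $9E$. So the indices above this gap form a nonempty set $I=\{i:|x_i^*|\ge t\}$ for some $t>0$, and $\hat x$ has the correct signs on $I$.

Eliminate these variables by projecting the equations onto the orthogonal complement of the columns $A_i+{\rm sign}(x_i^*)B_i$, $i\in I$. Repeat the procedure on the reduced system, and finish by back substitution. As long as no run has failed, the set of all eliminated indices is one of at most $n$ level sets determined by $x^*$. For each such set, of size $j$, the reduced system is again Gaussian. It has $n-j$ unknowns and $m-j\ge(1+\delta)\alpha_*(n-j)$ equations. The iterative method is called only if $m-j<2(n-j)$, and then $n-j>\delta n$. A union bound over the level sets gives the probability. There are at most $n$ stages, each of cost $O(n^3)$.

(ii) By Propositions \ref{exact} and \ref{orthant}, we may arrange that $\|x^*\|\le C\sqrt n$ and that $\|\hat x-x^*\|\ge\sqrt n/2$ with the stated probability. Fix $x^*$ and consider the unit vectors
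$$t(\zeta(x)-\zeta(x^*))=\zeta(tx)-t\zeta(x^*),\qquad t>0,\quad\|x-x^*\|\ge\sqrt n/2.$$
Here $t\sqrt n\le C$ and $\|tx\|\le C$. So these vectors lie in a $C$-Lipschitz image of a ball of radius $C$ in $\R^{n+1}$. They have an $h$-net of at most $(C/h)^{n+1}$ unit vectors. For each unit vector $w$ we have $\PP(\|\Phi w\|\le6h\sqrt n)\le(Ch)^m$. Since $m\ge(1+\delta)n$, a small constant $h$ makes the union bound at most $e^{-n}$. If also $\|\Phi\|\le5\sqrt n$, all our unit vectors satisfy $\|\Phi w\|\ge h\sqrt n$. The residual of $\hat x$ is then at least $cn$, while $\|b\|\le Cn$.
\end{proof}

Part (ii) applies to the ascent-descent iteration of \cite{DWZ}, with any step sizes that are fixed in advance or computed from the products. On these instances it needs $\Omega(n)$ steps to bring the relative residual below a certain constant.

\subsection{Second-Order Cone and 1-Norm Cone}

\begin{theorem}\label{cones}
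\begin{itemize}
\item[\rm(i)] For $K=\{(t,s)\in\R\times\R^{n-1}:\|s\|\le t\}$ we have $n\le M(K)\le n+C\sqrt n$. If $m\ge(1+\delta)n$, the conclusion of Theorem \ref{upper}(i) holds with an estimator that costs $O(n)$ operations.
\item[\rm(ii)] For $K=\{(t,s)\in\R\times\R^{n-1}:\|s\|_1\le t\}$ we have $(\alpha_*-o(1))n\le M(K)\le3n/2$ as $n\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The vector parts of $P_K(t,s)$ and $P_{K^\circ}(t,s)$ are multiples of $s$. They form an $(n-1)\times2$ matrix $Z=wv^T$ with $\|v\|=1$. Leave the two scalar coordinates of the observation unchanged. Estimate $Z$ from $Y=Z+G$ by $Y\hat v\hat v^T$, where $\hat v$ is a top eigenvector of the $2\times2$ matrix $Y^TY$. Let $\vartheta\in[0,\pi/2]$ be the angle between the lines through $v$ and $\hat v$, and put $d=\|w\|\sin\vartheta$. The squared error in $Z$ is $\|G\hat v\|^2+d^2$.

Write $G^Tw=\|w\|g'$ with $g'\sim N(0,I_2)$, and put $\Delta=\|G^TG-(n-1)I\|$. The matrix $W=Y^TY-Z^TZ-(n-1)I$ has norm at most $2\|w\|\|g'\|+\Delta$. Since $\hat v$ maximizes the quadratic form of $Y^TY$,
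$$d^2\le\hat v^TW\hat v-v^TWv\le2\|W\|\sin\vartheta\le4\|g'\|d+2\Delta.$$
So $d^2\le16\|g'\|^2+4\Delta$, and the total loss is at most $n+16\|g'\|^2+5\Delta+g_1^2+g_2^2$. Its mean is $n+O(\sqrt n)$. For each fixed $\delta$, it exceeds $(1+\delta/3)n$ with exponentially small probability, by Lemma \ref{facts}. Apply Propositions \ref{bounds} and \ref{conv}.

(ii) Fix $\delta$ and let $a\sim\pi_1^{\otimes(n-1)}$, with $\pi_1$ from Proposition \ref{orthant}. Suppose that $\pi_1$ has $J$ atoms, all in $[-R,R]$. The vectors
$$\Big(\sum_ia_i^+,\ a^+\Big)\in K,\qquad\big(-R,\ R\mathbf 1-a^-\big)\in K^\circ$$
are orthogonal, so together they form a point of $S$. Up to a known translation, this point consists of $(a^+,-a^-)$ and the number $\sum_ia_i^+$, which takes at most $n^J$ values. Given an observation of $(a^+,-a^-)$, guess this number at random, simulate its noisy observation, and apply an estimator for $K$ of maximal risk at most $M(K)+1$. By Markov's inequality, the squared error is at most $(1+\delta)(M(K)+1)$ with probability at least $n^{-J}\delta/2$. For large $n$ this exceeds $e^{-\theta(n-1)}$. Hardness therefore forces
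$$(1+\delta)(M(K)+1)>(1-\delta)\alpha_*(n-1).$$
Since $\delta$ is arbitrary, the lower bound follows. The upper bound is Proposition \ref{bounds}.
\end{proof}

\section{Some Concluding Remarks}

For Gaussian generalized linear projection equations, the number of products needed for a constant-factor reduction of the error drops from order $n$ to a constant as $m$ crosses $M(K)$. Over the orthant and the 1-norm cone, a whole range of uniquely solvable systems lies below this threshold. Over the second-order cone the range has length $O(\sqrt n)$.

Several questions remain. We have not computed $\alpha_*$ beyond the bounds of Proposition \ref{alpha}. For a general cone with $M(K)<m<3n/2$, we do not know whether the threshold can be reached with polynomially many projections. When $m=n$, Theorem \ref{lower} only excludes the recovery of $x^*$, and does not exclude finding another solution. Our lower bound counts products, so it says nothing about methods that read all of $\Phi$, such as Newton methods with matrix factorizations. Finally, all our arguments use Gaussian entries, and it would be valuable to extend them to other random matrices.

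\end{document}
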